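# On motion extrapolation by symmetric gap junctions in a strongly coupled model retina

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether lateral connectivity can place the peak of retinal activity where a moving object will be a fixed time $T$ later, whatever its velocity. We use the ganglion cell layer of Souihel and Cessac, with symmetric nearest neighbour gap junctions, threshold, saturation and gain control. A small spot drives it through a linear, transient input whose receptive fields tile the plane. Our main result is that this network extrapolates motion in the limit of strong coupling $w$, with an input gain proportional to $w$. The lead $T$ is the same for all directions and all speeds $1\ll|v|\ll\sqrt w$, even when the conductances are random and anisotropic (ergodic, and bounded above and below). The result requires a log-concave or short temporal kernel, and an explicit bound on the strength of gain control. It rests on the convergence of the voltage to a logarithmic potential of the trajectory. Conversely, a linear receptive field of sublinear growth that signals time to contact at all speeds must be logarithmic. In a homogeneous network, any fixed asymmetry of the junctions destroys the effect in all directions but at most one.

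## 1 Introduction

Signals leave the retina several tens of milliseconds after the light that caused them. An object with velocity $v$ is therefore misplaced by a distance proportional to $v$, and no fixed shift of the neural image can repair the error. The shift must point along the motion and grow in proportion to the speed. Equivalently, the response must be advanced by a *time* that does not depend on the velocity. This is called motion extrapolation [1].

The known retinal mechanisms of anticipation do something more limited. Gain control [2, 3] and feed-forward inhibition [4] move the peak of the response towards the leading edge of the receptive field. The distance gained cannot exceed the size of that field, so the time gained vanishes at high speed. Asymmetric gap junctions let a response start outside the receptive field, but in one preferred direction and at a nearly constant position [5]. Outside the retina, attractor networks achieve a constant lead when they are given a velocity signal [6]. With adaptation they need no such signal, as a perturbative theory for weak and slow stimuli shows [7] (see also [8]).

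Souihel and Cessac [9] proposed that lateral connectivity could improve on gain control by carrying activity ahead of the stimulus (see also [10]). They found a strong effect for direction selective gap junctions, which however distorted the response to curved motion. For ordinary, symmetric junctions they studied a moving bar and judged the effect negligible. This leaves a natural question. *Can a fixed lateral circuit, which has no preferred direction and is never told the velocity, make the retina extrapolate?*

We prove that, at strong coupling, symmetric junctions do this when the bar is replaced by a spot. Two facts combine. The Green function of a planar electrical network is a logarithm, so rescaling all distances only adds a constant to it. A transient input has zero time integral, so it cancels this constant.

Our first contribution makes this argument a limit theorem for disordered networks and curved trajectories (Theorem 1). It assumes a linear input stage that covers the retina uniformly, and speeds in a window that widens without bound as the coupling grows. In the limit, the voltage of a cell on the path of a uniformly moving spot depends only on the time left before contact.

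The second contribution concerns the non linear response. The voltage maximum still lags behind the spot. Gain control, however, selects one point ahead of it. For log-concave kernels and moderate gain control, the most active cells lie asymptotically at the position that the spot will occupy a time $T$ later (Theorem 2). The lead $T$ is set by the input gain, and the lead distance is much larger than both the receptive fields and the connections. We know of no earlier result of this kind.

The third contribution is a converse. Among linear receptive fields of sublinear growth, only logarithmic ones signal time to contact independently of speed (Theorem 3). In homogeneous networks, symmetry of the junctions is necessary (Proposition 2).

Several ingredients are borrowed. The model is that of [9]. Time to contact was expressed as the inverse of a logarithmic derivative by Lee, for looming images [11]. Diffusive layers have been used for lateral inhibition in collision detectors [12], and logarithmic kernels in models of brightness perception [13]. We use known heat kernel estimates and a known local limit theorem [14, 15, 16]. The logarithmic growth of the potential kernel of a random planar network is proved in [17]. In our problem this leading term cancels, and the signal is the term of order one. The argument for gain control is a sign-change argument of the kind used in total positivity [18].

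The paper is organized as follows. Section 2 describes the model. Section 3 states the results and explains the mechanism. Section 4 discusses their limits and some predictions. The longer proofs are in Appendices A to D.

## 2 Material and methods

### 2.1 Retinal organization

Ganglion cells (GCells) occupy the sites $x\in\mathbb Z^2$, so their spacing is the unit of length. A unit of time is fixed once and for all. Neighbouring cells are joined by gap junctions of relative conductance $g_{xy}=g_{yx}\in[g_-,g_+]$, where $0<g_-\le g_+<\infty$. We write
$$
(Lf)_x=\sum_{y\sim x}g_{xy}(f_y-f_x).
$$
The conductances are random, with a law that is stationary and ergodic under lattice translations. Constant conductances and independent identically distributed conductances are examples.

On large scales such a network behaves as a medium with a deterministic, positive definite diffusion matrix $D$ (Appendix A). This matrix need not be isotropic. We set $|z|_D=|D^{-1/2}z|$. The letters $C,c$ denote positive constants whose values may change.

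### 2.2 Stimulus

The stimulus is a spot of fixed shape and contrast, located at $X(t)\in\mathbb R^2$. Let $\mathcal T(M)$ be the set of curves $\xi:\mathbb R\to\mathbb R^2$ such that:

- $|\xi(0)|\le M$, and $\xi$ is $M$-Lipschitz;
- in any time interval of length one, $\xi$ spends a time at most $M\rho$ in any disc of radius $\rho$.

The second condition says that the spot does not linger. Lines and circles travelled at constant nonzero speed belong to $\mathcal T(M)$ for $M$ large. We consider trajectories $X=\lambda\xi$ with $\xi\in\mathcal T(M)$, so that $\lambda$ sets the speed.

### 2.3 Bipolar cells layer

Bipolar cells (BCells) are taken in their linear regime. The input to GCell $x$ is
$$
I_x(t)=\int_0^\infty j_x\big(X(t-u),u\big)\,du, \tag{1}
$$
where the measurable function $j_x(y,u)$ gives the effect of a spot at $y$ after a delay $u$. We assume the following throughout.

- **(H1) Locality.** $|j_x(y,u)|\le Ce^{-c(|x-y|+u)}$.
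- **(H2) Uniform coverage.** The sum $\sum_xj_x(y,u)$ does not depend on $y$. We write it $K'(u)$, with $K(u)=0$ for $u\le0$.
- **(H3) Transience.** $\int_0^\infty K'(u)\,du=0$.

The *temporal kernel* $K$ is then Lipschitz and decays exponentially. We suppose $K\not\equiv0$ and call $d=\inf\operatorname{supp}K\ge0$ the *delay*. By (H2) and (H3), the total input vanishes at every instant:
$$
\sum_xI_x(t)=0. \tag{2}
$$

In [9], a GCell is driven by the time derivative of the pooled BCell voltage. For linear BCells without amacrine feedback this gives $j_x(y,u)=K'(u)\,\varphi(x-y)$. Here $\varphi$ is the spot profile convolved with the BCell receptive field and the pooling weights, and normalized to unit mass. Uniform coverage holds exactly when BCells and GCells share one lattice and the spot is made of unit square pixels, because the lattice translates of a pixel tile the plane.

### 2.4 Ganglion cells

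**Gap junctions.** The voltages obey
$$
\frac{dV_x}{dt}=-\gamma V_x+w\,(LV)_x+Q\,I_x(t), \tag{3}
$$
with coupling rate $w>0$, input gain $Q>0$ and leak $\gamma\ge0$. The symmetric model of [9] has $\gamma=0$ and $g\equiv1$. Let $p_t(x,y)$ be the kernel of $e^{tL}$. The network was at rest in the distant past, so
$$
V_x(t)=Q\int_0^\infty e^{-\gamma r}\sum_yp_{wr}(x,y)\,I_y(t-r)\,dr. \tag{4}
$$
Appendix B shows that this integral converges. The relevant amplitude is the *effective gain*
$$
\beta=\frac{Q}{2\pi w\sqrt{\det D}}. \tag{5}
$$

**Firing rate and gain control.** As in [3, 9], the firing rate $R_x$ is given by
$$
R_x=\frac{N(V_x)}{1+A_x},\qquad \frac{dA_x}{dt}=-\frac{A_x}{\tau}+hN(V_x),\qquad N(V)=\min\{N_{\max},\,\alpha(V-\theta)_+\}. \tag{6}
$$
Here $\theta\ge0$, the constants $\alpha,N_{\max},h,\tau$ are positive, and $A_x$ is the bounded solution. Saturation starts at the voltage $V_s=\theta+N_{\max}/\alpha$.

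## 3 Results

### 3.1 The mechanism: gap junctions compute time to contact

#### 3.1.1 Mathematical study

For a trajectory $X$, define
$$
\Psi_X(x,t)=-\int_0^\infty K'(u)\,\log|x-X(t-u)|_D\,du. \tag{7}
$$
By (H3), $\Psi_{\lambda\xi}(\lambda z,t)=\Psi_\xi(z,t)$. The potential (7) thus has no length scale.

**Theorem 1.** *For almost every network and every $M$,*
$$
\sup_{\xi\in\mathcal T(M)}\ \sup_{x\in\mathbb Z^2,\ |t|\le M}\ \Big|\frac{V_x(t)}{\beta}-\Psi_{\lambda\xi}(x,t)\Big|\longrightarrow0
\qquad\text{as}\quad\lambda\to\infty,\quad\frac{(1+\gamma)\lambda^2}{w}\to0,
$$
*where $V$ is the response to the trajectory $X=\lambda\xi$.*

The proof is in Appendix B. The first condition says that the spot crosses many receptive fields per unit time. The second says that voltage spreads over that distance before the spot has moved appreciably and before the leak acts. The convergence includes the cells that the spot crosses.

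#### 3.1.2 Uniform motion

Let $X(t)=X(0)+vt$. We identify $\mathbb R^2$ with $\mathbb C$ and give each cell the coordinate
$$
\zeta=\frac{D^{-1/2}(x-X(t))}{D^{-1/2}v}\in\mathbb C. \tag{8}
$$
This is a complex time to contact. It equals a real number $s$ exactly when $x=X(t+s)$, whatever $D$ is. A time $r$ earlier, the same cell had coordinate $\zeta+r$.

Since $|x-X(t-u)|_D=|v|_D\,|\zeta+u|$, the velocity drops out of (7), which becomes
$$
\Psi(\zeta)=-\int_0^\infty K'(u)\log|\zeta+u|\,du=\int_0^\infty K(u)\,\operatorname{Re}\frac1{\zeta+u}\,du. \tag{9}
$$
The last integral is a principal value when it has a pole. On the path, for $s>-d$, we write
$$
F(s)=\Psi(s)=\int_d^\infty\frac{K(u)}{s+u}\,du .
$$
The activity variable and firing rate associated with the voltage $\beta\Psi$ are
$$
\mathcal A(\zeta)=h\int_0^\infty e^{-r/\tau}N\big(\beta\Psi(\zeta+r)\big)\,dr,\qquad
\mathcal R(\zeta)=\frac{N(\beta\Psi(\zeta))}{1+\mathcal A(\zeta)}. \tag{10}
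$$

**Corollary 1.** *Fix $\beta$ and $M$. For uniform motion with $|v|=\lambda$ and $|X(0)|\le M\lambda$, in the limit of Theorem 1, $R_x(t)-\mathcal R(\zeta)\to0$ uniformly in $x$ and $|t|\le M$. The limiting response of a cell on the path therefore depends on neither speed nor direction. Moreover:*

*(a) Suppose $\int_0^uK\ge0$ for all $u$. Let $T>0$ and $\beta=V_s/F(T)$. Then the maximum of $\mathcal R(s)$ over $s>0$ is reached only at values $s\ge T$.*

*(b) Suppose $K\ge0$ on $(0,u_1)$, $K\le0$ on $(u_1,\infty)$, and $\int K<0<\int K(u)u^{-1}du$. Then the limiting voltage changes sign exactly once before contact, from negative to positive, at a time that depends on $K$ alone.*

Case (a) includes biphasic kernels like that of [9], with a positive first lobe and a non negative integral.

*Proof.* The function $N$ is bounded and Lipschitz, and (6) forgets the past exponentially fast. The convergence thus follows from Theorem 1 applied with arbitrarily large $M$.

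In case (a), integration by parts gives $F(s)=\int_0^\infty(\int_0^uK)(s+u)^{-2}du$, which is positive and decreases to zero. Put $n(s)=N(\beta F(s))$. By (10),
$$
\mathcal A'(s)=\mathcal A(s)/\tau-h\,n(s). \tag{11}
$$
This is negative wherever $n>0$, because $n$ is non increasing and tends to zero. On $(0,T]$ we have $n=N_{\max}$, so $\mathcal R$ is strictly increasing there.

In case (b), the derivative of $(s+u_1)F(s)$ is $\int K(u)(u-u_1)(s+u)^{-2}du<0$. Its limits at $0$ and $\infty$ are $u_1\int K(u)u^{-1}du>0$ and $\int K<0$. ∎

#### 3.1.3 Curved trajectories

Theorem 1 also covers rotation, which the direction selective model of [9] handled poorly. Let $D$ be isotropic and let the spot move on a circle with angular velocity $\Omega$. For a cell that will be reached after a time $s$, (7) equals
$$
-\int_0^\infty K'(u)\log\Big|\sin\frac{\Omega(s+u)}2\Big|\,du .
$$
This does not depend on the radius. For fixed $s>0$ it equals $F(s)+O(\Omega^2)$ as $\Omega\to0$, because $\log(\sin y/y)=O(y^2)$ near zero and $K'$ decays exponentially. Turning therefore affects the signal on the path only at second order.

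### 3.2 The role of gain control

Gap junctions alone do not move the voltage maximum ahead of the spot. The function $\Psi$ is continuous, tends to zero at infinity, and is harmonic outside the half-line $(-\infty,-d]$. A positive maximum must lie on that half-line, so it lags by at least the delay. Gain control changes this.

**Theorem 2.** *Let $K$ be non negative and log-concave, with $\int K=1$. Fix a lead $T>-d$, set $\beta=V_s/F(T)$, and assume*
$$
hN_{\max}^2\le\alpha V_sF(T). \tag{12}
$$
*For almost every network, every $M$ and every $\varepsilon>0$, there is $\eta>0$ with the following property. Let $w$, $\gamma$ and $v\in\mathbb R^2$ satisfy*
$$
\frac1\eta\le|v|\le\eta\sqrt{\frac{w}{1+\gamma}}, \tag{13}
$$
*and let $Q$ be given by (5). Let $X$ be a trajectory such that $X/|v|\in\mathcal T(M)$ and $|X(t)-X(0)-vt|\le\eta|v|$ for $|t|\le1/\eta$. Then every cell $x$ whose firing rate is maximal at time $0$ satisfies*
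$$
|x-X(T)|\le\varepsilon|v|. \tag{14}
$$
*Without (12), such a cell satisfies $|x-X(s)|\le\varepsilon|v|$ for some $s$ in a compact set $\mathcal S\subset[T,\infty)$ that depends only on $K$, $\beta$ and the parameters of (6).*

No parameter of the network depends on $v$. One network serves the whole window (13), and the ratio of the two ends of that window tends to infinity with $w$. If $d>0$, the choice $T=0$ compensates the delay exactly. A choice $T>0$ predicts a future position.

Log-concave kernels include all cascades of two or more first order low-pass filters with a delay. For any $T$, condition (12) holds once $h$ is small enough, or once $\alpha$ is large enough if $\theta>0$.

The mechanism is easiest to see for an instantaneous kernel, where $\Psi(\zeta)=\operatorname{Re}(1/\zeta)$. The region $\Psi\ge1/s$ is then the disc with diameter $[0,s]$. All cells on its boundary have the same voltage, but they have different histories. The cell at the tip $\zeta=s$ has had the lowest voltage at every earlier time. It is therefore the least adapted, and it fires the most. The next lemma shows that this ordering survives for every log-concave kernel.

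**Lemma 1.** *Let $K$ be non negative and log-concave. If $s>-d$, $\zeta\ne s$ and $\Psi(\zeta)\ge\Psi(s)$, then $\Psi(\zeta+r)>\Psi(s+r)$ for all $r>0$.*

*Proof.* Write $\zeta=\zeta_1+i\zeta_2$. For $u\ge d$, let
$$
\Delta(u)=\operatorname{Re}\frac1{\zeta+u}-\frac1{s+u}=\frac{(s-\zeta_1)(\zeta_1+u)-\zeta_2^2}{|\zeta+u|^2\,(s+u)} .
$$
By (9), for every $r\ge0$,
$$
\Psi(\zeta+r)-\Psi(s+r)=\int_d^\infty K(u-r)\,\Delta(u)\,du. \tag{15}
$$
The hypothesis says that $\int K\Delta\ge0$. If $\zeta_1\ge s$, then $\Delta<0$ everywhere, which is impossible. Hence $\zeta_1<s$. The numerator of $\Delta$ is then an increasing affine function of $u$, so $\Delta(u)$ has the sign of $u-u_0$ for some real $u_0$. If $\Delta$ has a pole, it is at $u_0$.

Fix $r>0$. If $u_0\le d$, then (15) is positive and we are done. Suppose $u_0>d$. The set $\{K>0\}$ is an interval with left end $d$. If $K(u_0)$ were zero, $K$ would vanish beyond $u_0$ and $\int K\Delta$ would be negative. So we may define $q=K(u_0-r)/K(u_0)\ge0$.

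Log-concavity gives $K(u-r)K(u_0)\ge K(u_0-r)K(u)$ for $u>u_0$, and the reverse inequality for $u<u_0$. Therefore
$$
\big(K(u-r)-qK(u)\big)\,\Delta(u)\ge0 .
$$
The first factor is Lipschitz and vanishes at $u_0$, so the product is integrable. It is not identically zero, since the supports of $K(\cdot-r)$ and $K$ start at different points. Hence (15) is strictly larger than $q\int K\Delta\ge0$. ∎

Appendix C deduces Theorem 2 from this lemma. It also shows that log-concavity can be dropped when the kernel is short, so that biphasic shapes are allowed.

**Proposition 1.** *Let $K_*$ be any temporal kernel as in Section 2.3, with zero delay and $\int K_*=1$. Let $d\ge0$, $T>-d$ and $K(u)=\delta^{-1}K_*((u-d)/\delta)$. Replace $F(T)$ by $1/(T+d)$ in the definition of $\beta$ and in (12), and assume this form of (12). Given $\varepsilon>0$, if $\delta$ is small enough, then Theorem 2 holds with conclusion (14) for this $\varepsilon$.*

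### 3.3 The role of the logarithm and of symmetry

#### 3.3.1 Other linear circuits

Consider any causal, time invariant linear circuit. Fix a cell and a direction of approach. Let $H(r,u)$ be the effect on the cell, after a delay $u$, of a point at distance $r$ in that direction. If the point approaches with speed $v>0$, the response at a time $s>0$ before contact is
$$
\Phi(v,s)=\int_0^\infty H\big(v(s+u),u\big)\,du .
$$

**Theorem 3.** *Let $H$ be measurable, continuous in $r>0$, and such that $|H(r,u)|\le Ce^{-cu}(r^\nu+r^{-\nu})$ for some $0<\nu<1$. Then $\Phi(v,s)$ is independent of $v$ for all $s>0$ if and only if, for almost every $u$,*
$$
H(r,u)=H_0(u)+H_1(u)\log r,\qquad\text{with}\quad\int_0^\infty H_1(u)\,du=0 .
$$

The proof is in Appendix D. For such a circuit, $\Phi$ equals, up to an additive constant, the function $F$ of the kernel with $K'=-H_1$. Thus every speed independent linear response of this class is, up to a constant, a limit response of the gap junction network. If the receptive field stays bounded at large distance, then $H_1=0$ and $\Phi$ carries no information on the time of contact.

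#### 3.3.2 Asymmetric junctions and high speeds

Consider a homogeneous network $(Lf)_x=\sum_eg_e(f_{x+e}-f_x)$, where $e$ runs over the four unit vectors and $g_e\ge0$. It is symmetric exactly when $b=\sum_eg_e\,e$ vanishes. The direction selective model of [9] is of this form, with preferred direction $-b$.

**Proposition 2.** *In such a network, let $X(t)=x+vt$ and $s>0$.*

*(a) If $b\ne0$ and the direction of $v$ is fixed and different from that of $-b$, then $|V_x(-s)|\le C\,(Q/w)\,e^{-c|v|s}$.*

*(b) If $b=0$ and $0<|v|\le w$, then $|V_x(-s)|\le C\,Qw\,|v|^{-2}e^{-c|v|^2s/w}$.*

*The constants do not depend on $Q$, $w$, $\gamma$, $|v|$ or $s$.*

The proof is in Appendix D. Keep $Q/w$ fixed, as in Theorem 2. By (a), under any fixed asymmetry the response extends only a bounded distance ahead of the spot, except possibly in one direction. By (b), the signal of a symmetric network disappears when $\sqrt{w\log w}\ll|v|\le w$. For fixed leak, the upper end of the window (13) is therefore sharp up to a logarithm.

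#### 3.3.3 Bars

An infinite bar makes the problem one dimensional. In the continuum equation $\partial_tV=Q\,\partial_t\delta(x-vt)+w\,\partial_x^2V$, the travelling solution equals $(Qv/w)\,e^{-v^2s/w}$ at a time $s$ before contact. Both its amplitude and its time course depend on the speed. This is why the effect could not appear in the bar simulations of [9].

## 4 Discussion

In the strong coupling limit, two standard components of retinal models suffice for motion extrapolation. Symmetric gap junctions turn a transient input into a function of time to contact. Gain control then picks, from this broad signal, one point of the future trajectory. No cell is direction selective and no velocity is estimated. Disorder and anisotropy change the gain (5) and the shape of the active region, but they do not bias the direction of the prediction.

**Amplitude.** The signal is of order $Q/w$, in agreement with the small responses reported in [9] for symmetric junctions. Theorem 2 compensates by taking $Q$ proportional to $w$. We have not studied noise, which will limit how far this can be done.

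**Range of speeds.** The estimates in [9], a propagation speed of 40–150 mm/s and a spacing of 0.2–0.3 mm, correspond to a diffusion coefficient of 8–45 mm²/s. For a time scale of 100 ms and no leak, the two speeds that bound the window are then about 2–3 mm/s and 9–21 mm/s. This is a narrow range, and our proof gives no numerical value for $\eta$. The effect should be clearer in denser or more strongly coupled mosaics.

**Contrast and shape.** The lead in Theorem 2 is fixed by $\beta F(T)=V_s$, so it increases with the contrast and the area of the spot. The sign change in Corollary 1(b) is a timing signal free of this dependence. Only the position of the peak is sharp, since the active region grows in proportion to the speed. The trade-off between anticipation and shape suggested in [9] therefore remains.

**Assumptions.** The GCell stage is fully non linear, but the BCell stage is linear. The BCell threshold and gain control used in the simulations of [9] are not covered. Neither are missing junctions or uneven coverage.

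**Predictions.** Where this mechanism operates, the early responses of a cell to a small spot should superimpose across speeds and directions when plotted against time to contact. Responses to a long bar should not. Blocking gap junctions should remove the early response.

## Appendix A. The heat kernel of the network

The kernel $p_t(x,y)$ is symmetric. We use three known facts about it. The first two are the Nash estimates [14, 15]. There are $C,c>0$ and $a\in(0,1]$, depending only on $g_\pm$, such that
$$
p_t(x,y)\le C\ell^{-2}e^{-c|x-y|/\ell},\qquad\ell=\max(1,\sqrt t), \tag{A1}
$$
$$
|p_t(x,y)-p_t(x,y')|\le\frac Ct\Big(\frac{|y-y'|}{\sqrt t}\Big)^{a},\qquad t\ge1. \tag{A2}
$$

The third is the quenched local limit theorem [16, Theorem 1.5, with the counting measure as speed measure]. There is a deterministic positive definite matrix $D$ such that, almost surely,
$$
n^2p_{n^2\sigma}(0,\lfloor nz\rfloor)\longrightarrow k_\sigma(z):=\frac{e^{-|z|_D^2/4\sigma}}{4\pi\sigma\sqrt{\det D}}\qquad(n\to\infty), \tag{A3}
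$$
uniformly for $(\sigma,z)$ in compact subsets of $(0,\infty)\times\mathbb R^2$.

We need to let both endpoints vary, which a standard density argument allows. Put
$$
E_y(t)=\sup_x\Big|t\,p_t(x,y)-k_1\Big(\frac{x-y}{\sqrt t}\Big)\Big| .
$$

**Lemma 2.** *Almost surely, for every $B\ge1$, $\max_{|y|\le B\sqrt t}E_y(t)\to0$ as $t\to\infty$.*

*Proof.* By (A3), and by (A1) for large $|x|/\sqrt t$, we have $E_0(t)\to0$ almost surely. Fix $\rho\in(0,1/4)$. Call $y$ good if $E_y(t)\le\rho$ for all $t\ge t_0$, where $t_0$ is so large that a site is bad with probability less than $\rho^2$.

By the ergodic theorem, almost surely and for large $n$, the box $[-2n,2n]^2$ contains at most $\rho^2(4n+1)^2$ bad sites. For $y\in[-n,n]^2$, the square of half-side $\lceil3\rho n\rceil$ centred at $y$ lies in this box and has more sites than that. So there is a good site $y'$ with $|y-y'|\le5\rho n$.

Take $n=\lceil B\sqrt t\rceil$. By (A2) and the Lipschitz continuity of $k_1$, for large $t$,
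$$
E_y(t)\le\rho+C(\rho B)^a+C\rho B .
$$
Letting $\rho\to0$ along a sequence ends the proof. ∎

## Appendix B. Proof of Theorem 1

Fix a network for which Lemma 2 holds. Let $\xi\in\mathcal T(M)$, $\lambda\ge1$ and $X=\lambda\xi$. Constants may depend on $M$ but not on $\xi$. Define
$$
G_\lambda(\sigma;x,t)=\lambda^2\sum_yp_{\lambda^2\sigma}(x,y)\,I_y(t),\qquad
G(\sigma;z,t)=\int_0^\infty K'(u)\,k_\sigma\big(z-\xi(t-u)\big)\,du .
$$
With $\kappa=\lambda^2/w$, the substitution $r=\kappa\sigma$ turns (4) into
$$
\frac wQV_x(t)=\int_0^\infty e^{-\gamma\kappa\sigma}\,G_\lambda(\sigma;x,t-\kappa\sigma)\,d\sigma. \tag{B1}
$$

**Step 1: an integrable bound.** We claim that, for all $x\in\mathbb Z^2$ and all $t\in\mathbb R$,
$$
|G_\lambda(\sigma;x,t)|\le C\min\big(\sigma^{-1/2},\,\sigma^{-1-a/2}\big). \tag{B2}
$$
Let $\ell=\max(1,\lambda\sqrt\sigma)$. By (A1) and (H1), after summing over $y$,
$$
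|G_\lambda|\le C\frac{\lambda^2}{\ell^2}\int_0^\infty e^{-cu}\exp\Big(-\frac{c\lambda}{\ell}\Big|\frac x\lambda-\xi(t-u)\Big|\Big)\,du .
$$
Over a unit interval of $u$, the last exponential has integral $\int_0^\infty e^{-q}m(q)\,dq$, where $m(q)$ is the time that $\xi$ spends within distance $q\ell/(c\lambda)$ of $x/\lambda$. Since the spot does not linger, $m(q)\le Mq\ell/(c\lambda)$. Summing over the unit intervals gives $|G_\lambda|\le C\lambda/\ell\le C\sigma^{-1/2}$.

Now let $\sigma\ge1$, and let $y_0$ be a lattice site nearest to $X(t)$. By (2), we may subtract $p_{\lambda^2\sigma}(x,y_0)$ from the kernel in $G_\lambda$. Then (A2) gives
$$
|G_\lambda|\le C\sigma^{-1-a/2}\lambda^{-a}\sum_y|y-y_0|^a\,|I_y(t)| .
$$
By (H1) and the Lipschitz bound on $\xi$, the sum is at most $C\int_0^\infty e^{-cu}(1+M\lambda u)^a\,du\le C\lambda^a$. This proves (B2), and with it the convergence of (4).

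**Step 2: the limit for fixed $\sigma$.** Let $\sigma$ range over a compact subset of $(0,\infty)$, and let $|t|\le M+1$. By (H2),
$$
G_\lambda(\sigma;x,t)-G\big(\sigma;\tfrac x\lambda,t\big)=\int_0^\infty\sum_y\Big[\lambda^2p_{\lambda^2\sigma}(x,y)-k_\sigma\big(\tfrac x\lambda-\xi(t-u)\big)\Big]\,j_y\big(X(t-u),u\big)\,du .
$$
The bracket is bounded, by (A1). By (H1), the terms with $u>U$ or $|y-X(t-u)|>U$ contribute at most $Ce^{-cU}$.

In the remaining terms, $|y|\le C_U\lambda$ and $|y/\lambda-\xi(t-u)|\le U/\lambda$. There the bracket tends to zero uniformly, by Lemma 2, the identity $k_\sigma(z)=\sigma^{-1}k_1(z/\sqrt\sigma)$ and the Lipschitz continuity of $k_\sigma$. We let $\lambda\to\infty$ and then $U\to\infty$. The difference tends to zero, uniformly in $\sigma$, $t$, $x$ and $\xi$. Taking $x=\lfloor\lambda z\rfloor$ shows that $G$ also satisfies (B2) for these $t$.

**Step 3: passage to the limit.** By hypothesis $\kappa\to0$ and $\gamma\kappa\to0$. By (B2), the part of (B1) outside $[1/B,B]$ is uniformly small when $B$ is large, and the same holds for $G$. On $[1/B,B]$ we have $e^{-\gamma\kappa\sigma}\to1$, Step 2 applies, and $G$ is uniformly Lipschitz in $t$. Hence
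$$
\frac wQV_x(t)-\int_0^\infty G\big(\sigma;\tfrac x\lambda,t\big)\,d\sigma\longrightarrow0,
$$
uniformly in $x$, $|t|\le M$ and $\xi\in\mathcal T(M)$.

**Step 4: identification of the limit.** Choose $z_1$ with $|z_1|_D=1$. By (H3), we may replace $k_\sigma$ by $k_\sigma-k_\sigma(z_1)$ in the definition of $G$. For $z\ne0$, Frullani's integral gives
$$
\int_0^\infty\big[k_\sigma(z)-k_\sigma(z_1)\big]\,d\sigma=-\frac{\log|z|_D}{2\pi\sqrt{\det D}},
$$
and the integrand has constant sign. The function $u\mapsto K'(u)\log|z-\xi(t-u)|_D$ is integrable, because $\xi$ is Lipschitz and does not linger. Fubini's theorem therefore yields
$$
\Psi_\xi(z,t)=2\pi\sqrt{\det D}\int_0^\infty G(\sigma;z,t)\,d\sigma. \tag{B3}
$$
Since $\Psi_\xi(x/\lambda,t)=\Psi_{\lambda\xi}(x,t)$, the theorem follows from (5). ∎

**Remark.** For $\sigma$ in a compact set, $G$ is Lipschitz in $z$ and tends to zero as $|z|\to\infty$. It also changes by a uniformly small amount when $\xi$ changes little on a long time interval. By (B2) and (B3), $\Psi_\xi(\cdot,t)$ is therefore continuous and vanishes at infinity. Moreover, if $\xi_n\to\xi$ locally uniformly within $\mathcal T(M)$, then $\Psi_{\xi_n}\to\Psi_\xi$ uniformly on $\mathbb R^2\times[-M,M]$.

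## Appendix C. Location of the peak

### C.1 Proof of Theorem 2

By the preceding remark, and since $N(0)=0$, the function $\mathcal R$ is continuous and vanishes at infinity. Also $\mathcal R(T)>0$. Its set of maximum points $\mathcal S$ is thus compact and not empty.

**Step 1: the maximum points lie on the path.** The function $F$ decreases strictly to zero on $(-d,\infty)$, and $\beta F(T)=V_s$. Let $\mathcal R(\zeta)>0$, so that $\beta\Psi(\zeta)>\theta$. Define $s\ge T$ by
$$
\beta F(s)=\min\{\beta\Psi(\zeta),V_s\}.
$$
Then $\Psi(\zeta)\ge\Psi(s)$ and $N(\beta\Psi(\zeta))=N(\beta\Psi(s))$.

Suppose $\zeta\ne s$. Lemma 1 gives $N(\beta\Psi(\zeta+r))\ge N(\beta\Psi(s+r))$ for all $r>0$. The inequality is strict for small $r$, because $\beta F(s+r)$ then lies in $(\theta,V_s)$, where $N$ is strictly increasing. Thus $\mathcal A(\zeta)>\mathcal A(s)$, and $\mathcal R(\zeta)<\mathcal R(s)$. This shows that $\mathcal S\subset[T,\infty)$.

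**Step 2: under (12), $\mathcal S=\{T\}$.** Let $s>T$ be such that $V=\beta F(s)>\theta$, and write $n(s)=N(V)=\alpha(V-\theta)$. Jensen's inequality gives $-F'\ge F^2$, so $n'\le-\alpha V^2/\beta$. Since $\theta\ge0$, we also have $n/V\le N_{\max}/V_s$. Using (11) and $\mathcal A(s)>0$,
$$
(1+\mathcal A)^2\,\mathcal R'=n'(1+\mathcal A)+hn^2-\frac{n\mathcal A}{\tau}<n'+hn^2\le V^2\Big(\frac{hN_{\max}^2}{V_s^2}-\frac\alpha\beta\Big)\le0 .
$$
The last inequality is (12). Hence $\mathcal R$ decreases strictly to the right of $T$ as long as it is positive.

**Step 3: return to the network.** Suppose that the conclusion fails for some $M$ and $\varepsilon$. Then there are counterexamples with $\eta_m\to0$, velocities $v_m$ and trajectories $X_m$. Put $\lambda_m=|v_m|$ and $\xi_m=X_m/\lambda_m$. Along a subsequence, $\xi_m$ converges locally uniformly to a line $\xi(t)=z_0+te$ with $|e|=1$. Let
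$$
\zeta(z)=\frac{D^{-1/2}(z-z_0)}{D^{-1/2}e}.
$$
By (13), Theorem 1 applies. Together with the remark in Appendix B, it gives, for every $M'$,
$$
\sup_{x,\ |t|\le M'}\big|V_x(t)-\beta\Psi\big(\zeta(x/\lambda_m)-t\big)\big|\longrightarrow0 .
$$
The function $N$ is Lipschitz, and times before $-M'$ contribute at most $h\tau N_{\max}e^{-M'/\tau}$ to $A_x(0)$ and to $\mathcal A$. Therefore
$$
\sup_x\big|R_x(0)-\mathcal R\big(\zeta(x/\lambda_m)\big)\big|\longrightarrow0 .
$$
The mesh of the grid $\mathbb Z^2/\lambda_m$ tends to zero, and $\mathcal R$ is continuous, vanishes at infinity and has a positive maximum. So, for large $m$, cells $x_m$ of maximal firing rate exist, and the distance from $\zeta(x_m/\lambda_m)$ to $\mathcal S$ tends to zero for any choice of them.

Finally, $\zeta$ is an affine bijection with $\zeta(\xi(s))=s$, and $\xi_m\to\xi$ uniformly on $\mathcal S$. Thus $\min_{s\in\mathcal S}|x_m-X_m(s)|/\lambda_m\to0$, a contradiction. ∎

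### C.2 Proof of Proposition 1

Define $\mathcal A_0$ and $\mathcal R_0$ by (10), with $\Psi$ replaced by $\Psi_0(\zeta)=\operatorname{Re}\,(\zeta+d)^{-1}$. By dominated convergence, $\mathcal A_0$ is continuous on $\mathbb C$. At the pole we set $\mathcal R_0(-d)=N_{\max}/(1+\mathcal A_0(-d))$.

For $s>-d$ and $r>0$, the closed disc with diameter $[-d,s]$ lies in the open disc with diameter $[-d-r,s]$, except for the point $s$. This is the conclusion of Lemma 1 for $\Psi_0$, and it also covers $\zeta=-d$. Steps 1 and 2 above then show that $T$ is the only maximum point of $\mathcal R_0$.

Let $\Psi_*$ be the function (9) of the kernel $K_*$. We have $\Psi_*(\zeta)=-\int K_*'(u)\log|1+u/\zeta|\,du$. We expand the logarithm for $u\le|\zeta|/2$, and use the exponential decay of $K_*'$ for larger $u$. Since $-\int uK_*'(u)\,du=1$, this gives
$$
\Psi_*(\zeta)=\operatorname{Re}(1/\zeta)+O(|\zeta|^{-2})\qquad(|\zeta|\to\infty).
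$$
The potential of $K$ is $\Psi_\delta(\zeta)=\delta^{-1}\Psi_*((\zeta+d)/\delta)$. It therefore converges to $\Psi_0$ as $\delta\to0$, uniformly outside any neighbourhood of $-d$. As $N$ is bounded and Lipschitz, the corresponding $\mathcal A_\delta$ converges to $\mathcal A_0$ uniformly on $\mathbb C$.

Let $\zeta_\delta$ maximize the corresponding rate $\mathcal R_\delta$. We have $\mathcal R_\delta(T)\to\mathcal R_0(T)>0$, so the points $\zeta_\delta$ stay bounded. Along a subsequence on which $\zeta_\delta\to\zeta_*$,
$$
\mathcal R_0(T)\le\limsup\mathcal R_\delta(\zeta_\delta)\le\mathcal R_0(\zeta_*),
$$
where we use $N\le N_{\max}$ if $\zeta_*=-d$. Hence $\zeta_*=T$.

So all maximum points of $\mathcal R_\delta$ tend to $T$. Choose $\delta$ so small that they lie within $\varepsilon/(2\|D^{1/2}\|\,\|D^{-1/2}\|)$ of $T$. The argument of Step 3 then gives $\limsup|x_m-X_m(T)|/\lambda_m\le\varepsilon/2$, which proves (14). ∎

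## Appendix D. Proofs of the converse results

### D.1 Proof of Theorem 3

If $H$ has the stated form, then $\Phi=\int H_0+\int H_1(u)\log(s+u)\,du$, which does not depend on $v$.

Conversely, suppose that $\Phi$ does not depend on $v$. For $\chi\in C_c^\infty(\mathbb R)$, put
$$
\tilde H(r,u)=\int H(re^\rho,u)\,\chi(\rho)\,d\rho .
$$
The response of $\tilde H$ is also independent of $v$. Moreover, $\tilde H$ is smooth in $r$, and $|r^n\partial_r^n\tilde H|\le C_ne^{-cu}(r^\nu+r^{-\nu})$ for every $n$.

Setting $r=vs$ and $q=1/s$, we see that
$$
\int_0^\infty\tilde H\big(r(1+qu),u\big)\,du
$$
is independent of $r$ for every $q>0$. We differentiate $n$ times in $q$ and let $q\to0$. The bounds above justify both operations. It follows that $r^n\tilde m_n^{(n)}(r)$ is constant, where
$$
\tilde m_n(r)=\int_0^\infty u^n\tilde H(r,u)\,du .
$$
So $\tilde m_0$ is constant. For $n\ge1$, $\tilde m_n$ is a multiple of $\log r$ plus a polynomial. This polynomial is constant, because $\tilde m_n(r)=O(r^\nu)$ at infinity and $\nu<1$.

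Now let $\chi$ tend to a Dirac mass. The moments $m_n(r)$ of $H$ are continuous, so they are the pointwise limits of the $\tilde m_n(r)$. Hence each $m_n$ is affine in $\log r$, and $m_0$ is constant.

Put $H_0=H(1,\cdot)$ and $H_1=(H(2,\cdot)-H(1,\cdot))/\log2$. Then $\int H_1=0$. For each $r$, the function $H(r,\cdot)-H_0-H_1\log r$ decays exponentially and all its moments vanish. Its Laplace transform is thus identically zero, and the function vanishes almost everywhere. Applying this to rational $r$ and using continuity in $r$ ends the proof. ∎

### D.2 Proof of Proposition 2

For $\mu\in\mathbb R^2$, let $\Lambda(\mu)=\sum_eg_e(e^{\mu\cdot e}-1)$. Then
$$
\sum_yp_t(x,y)\,e^{\mu\cdot(y-x)}=e^{t\Lambda(\mu)},\qquad\Lambda(\mu)=\mu\cdot b+O(|\mu|^2).
$$
For small $|\mu|$, (H1) gives $|j_y(Y,u)|\le Ce^{-cu}e^{\mu\cdot(y-Y)}$. We insert this in (1) and (4), with $Y=x-v(s+r+u)$. If $m=-\mu\cdot v$ satisfies $m>\max(0,w\Lambda(\mu))$, the integral converges absolutely and
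$$
|V_x(-s)|\le CQ\int_0^\infty e^{wr\Lambda(\mu)-m(s+r)}\,dr=\frac{CQ\,e^{-ms}}{m-w\Lambda(\mu)} .
$$

For (a), let $\hat v$ and $\hat b$ be the unit vectors along $v$ and $b$, and take $\mu=-\rho(\hat v+\hat b)$. Then $\mu\cdot b=-\rho|b|(1+\hat v\cdot\hat b)<0$, so $\Lambda(\mu)<0$ for a small fixed $\rho>0$. We have $m=\rho(1+\hat v\cdot\hat b)|v|$, and the denominator is at least $w|\Lambda(\mu)|$.

For (b), take $\mu=-\rho v/w$ with $\rho>0$ small and fixed. Then $m=\rho|v|^2/w$ and $w\Lambda(\mu)\le C\rho^2|v|^2/w\le m/2$. ∎
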